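# The Information Bottleneck's Optimal Dynamics: Arbitrary Cardinality Walks and Hardness without Bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-tracking solves the Information Bottleneck (IB) by following an optimal solution along an ordinary differential equation in the tradeoff parameter $\beta$. It rests on two expectations: that the optimal number of clusters never decreases as $\beta$ grows, and that the difficulty of following a solution comes from its bifurcations. We show that both fail.

First, every finite walk on the positive integers, with steps $\pm1$, that starts at $1$ and never returns there is the initial sequence of cluster counts of some IB problem. Two labels suffice, and the walk persists on an open set of strictly positive distributions. Methods that only remove clusters as $\beta$ decreases can therefore miss part of the IB curve.

Second, the optimal dynamics are universal when the alphabets may grow and zero probabilities are allowed. Take a one-parameter family of non-negative polynomials of bounded degree, with a unique, uniformly non-degenerate minimizer whose initial position is known. We construct in polynomial time an IB problem whose optimal solution has no bifurcation on a half-line $\beta\ge\beta_1$, and one of whose clusters traces that minimizer, up to an affine magnification and an exponentially small error. Consequently, it is NP-hard to tell whether the optimal solution at $\beta_1$ keeps at most 1% or at least 99% of the relevant information, even when it is unique and analytic for all $\beta\ge\beta_1$. Both constructions act in short intervals of $\beta$, near degenerate problems.

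## 1 Introduction

Let $X$ and $Y$ take values in finite alphabets $\mathcal X$ and $\mathcal Y$. Write $p_x>0$ for the probability of $x$, and $W_x$ for the law of $Y$ given $X=x$. The Information Bottleneck [14] minimizes

$$\mathcal L=I(X;\hat X)-\beta\,I(Y;\hat X)\tag{1}$$

over encoders $p(\hat x|x)$. Its stationary points, the *IB roots*, are the fixed points of a Blahut–Arimoto iteration $BA_\beta$. A root can be described by its clusters, which are weighted points in the simplex $\Delta[\mathcal Y]$. The number of distinct clusters of positive weight is its *effective cardinality*. We identify roots that have the same weighted points, and call a root *optimal* if it minimizes (1).

Agmon [1] differentiates the fixed-point equation to obtain the IB's ordinary differential equation (ODE). His algorithm IBRT1 starts at an optimal root, integrates the ODE towards smaller $\beta$, and deletes a cluster when its mass vanishes or it collides with another. This extends his work on rate-distortion [2]. Two premises about optimal roots underlie the method.

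- **Monotonicity.** The effective cardinality cannot decrease as $\beta$ grows [1, Section 5.3]. This is why the algorithm never creates a cluster. It agrees with the usual picture of annealing as a sequence of splittings [13, 14].
- **Localized difficulty.** What makes an optimal root hard to follow is the presence of bifurcations [1, Section 6.3].

Both are instances of a broader question: what can an optimal IB root do as $\beta$ varies? We show that it is far less constrained than these premises suggest.

Section 3 concerns the effective cardinality. It equals $1$ for small $\beta$, and cannot return to $1$ after leaving it. Theorem 3 shows that this is the only restriction on finite walks with unit steps, already for $|\mathcal Y|=2$. The examples satisfy the assumptions under which [1] asserts that IBRT1 is optimal, and so that assertion is false. The argument for monotonicity in [1] shows that an extra cluster cannot hurt at a fixed compression level. It does not compare the numbers needed at two different levels.

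Section 4 concerns the motion in the absence of bifurcations. Theorem 7 embeds the path of a uniformly non-degenerate global minimizer of a polynomial family into the path of an optimal IB root. Here the alphabets have polynomial size, and the joint distribution has zeros and exponentially small entries. Section 5 deduces that following the optimal root is NP-hard although it never bifurcates. It also shows, unconditionally, that approximating such a root to polynomially many digits can require exponentially many polynomial pieces of bounded degree.

Earlier analyses of IB bifurcations mostly give local conditions for a transition [6, 15]. In rate-distortion with a fixed reproduction alphabet, the support is known not to be monotone [4, Section 2.7], and [1] regards this as a difference between the two theories. For the closely related maximum-likelihood Gaussian mixture, Aragam and Yang [3] describe an overall trend in the number of atoms and note that monotonicity does not follow. Bruno and Vaccaro [5] prove that the optimal *value* of the IB is NP-hard to compute. Our hardness result concerns the optimal *root*, under a promise that excludes bifurcations. Goldberg, Papadimitriou and Savani [7] prove PSPACE-completeness for homotopy methods, on paths that need not be monotone in the parameter or consist of global optimizers.

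We borrow the optimality condition and the zero-counting argument of Section 2 from Lindsay [10]. The induction in Section 3.1 adds one variable at a time to a solution path, as Mairal and Yu [11] do for the Lasso. The encoding of satisfiability by roots of unity is Plaisted's [12]. The form of Theorem 7 is modeled on Kempe's theorem for linkages; see [9].

**Notations.** Logarithms are natural, $D$ is the Kullback–Leibler divergence, and $\delta_r$ is a unit mass at $r$. The rows $W_x$ are assumed to be distinct.

## 2 Optimal IB roots and their dual function

We recall a test for global optimality. For a finitely supported probability measure $\mu=\sum_i q_i\delta_{r_i}$ on $\Delta[\mathcal Y]$, put

$$K(x,r)=e^{-\beta D(W_x\|r)},\qquad Z_\mu(x)=\sum_i q_iK(x,r_i),\qquad G_\mu(r)=\sum_x\frac{p_xK(x,r)}{Z_\mu(x)} .$$

The IB is a rate-distortion problem with reproduction alphabet $\Delta[\mathcal Y]$, by [8]. Explicitly, the optimal roots are the maximizers $\mu$ of $\sum_xp_x\log Z_\mu(x)$, and the corresponding encoder is $q_iK(x,r_i)/Z_\mu(x)$. Note that $\int G_\mu\,d\mu=1$ for every $\mu$.

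**Lemma 1** ([10]). *The measure $\mu$ is optimal if and only if $G_\mu\le1$ on $\Delta[\mathcal Y]$. In that case, every optimal $\mu'$ has $Z_{\mu'}=Z_\mu$ and is supported on $\{G_\mu=1\}$.*

*Proof.* We have $\sum_xp_x\log(Z_{\mu'}/Z_\mu)\le\int G_\mu\,d\mu'-1$, with equality only if $Z_{\mu'}=Z_\mu$. This gives sufficiency and the last claim. For necessity, differentiate along $(1-\epsilon)\mu+\epsilon\delta_r$. ∎

**Lemma 2.** *If $|\mathcal Y|=2$ and the joint distribution is strictly positive, then the optimal root is unique for every $\beta>0$, and is continuous in $\beta$ as a measure.*

*Proof.* Write $W_x=(a_x,1-a_x)$ and $r=(e^\theta,1)/(1+e^\theta)$. Then $G_\mu=(1+e^\theta)^{-\beta}\sum_xc_xe^{\beta a_x\theta}$ with $c_x>0$, and $G_\mu$ vanishes at $\theta=\pm\infty$. Its derivative is a positive multiple of

$$\sum_xc_xe^{\beta a_x\theta}\big(a_x-(1-a_x)e^\theta\big).$$

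This non-zero exponential sum has at most $2|\mathcal X|-1$ real zeros. Hence $G_\mu$ has at most $|\mathcal X|$ maximizers. The vectors $(e^{\beta a_x\theta})_x$ at these points are linearly independent, and so $Z_\mu$ determines the masses. Continuity follows from uniqueness, since all clusters lie in the convex hull of the rows and limits of optimal roots are optimal. ∎

## 3 On the effective cardinality of optimal IB roots

Suppose that the single-cluster root is optimal at $\beta$. For $\beta'<\beta$ we then have $\mathcal L\ge(1-\beta'/\beta)I(X;\hat X)$, and so it is the only optimal root at $\beta'$. Thus the cardinality cannot return to $1$. Every other walk occurs.

**Theorem 3.** *Let $T_0=1,T_1,\dots,T_m$ be integers, $m\ge1$, with $|T_i-T_{i-1}|=1$ and $T_i\ge2$ for $i\ge1$. Let $N$ be the number of upward steps. There is a non-empty open set of strictly positive distributions, with $|\mathcal X|=2N+3$ and $|\mathcal Y|=2$, each of which has the following property.*

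*The optimal root is unique and continuous for all $\beta>0$, and there are $0=\beta_0<\beta_1<\dots<\beta_{m+1}$ such that its effective cardinality is $T_i$ on $(\beta_i,\beta_{i+1})$. At each of $\beta_1,\dots,\beta_m$, the mass of one cluster leaves or reaches zero continuously.*

In particular, every finite sequence of integers $\ge2$ occurs as a subsequence of cardinalities.

**Corollary 4.** *On an open set of strictly positive $7\times2$ problems with only continuous bifurcations, there is an optimal initial root from which IBRT1 misses part of the IB curve. This holds for every step size and all thresholds, and for any method that never adds a cluster as $\beta$ decreases.*

*Proof.* Use the walk $1,2,3,2$ and start in $(\beta_3,\beta_4)$. An encoder that attains the curve's point for some $\beta\in(\beta_2,\beta_3)$ is optimal at $\beta$, and so has three clusters. That point therefore lies outside the compact set attainable with two clusters. ∎

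We prove Theorem 3 by designing the walk in a quadratic program, and then realizing this program as a limit of IB problems.

### 3.1 A quadratic model and its solution path

Put $d=2N+2$ and

$$\varphi(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s),\qquad k(s,s')=(1+ss')^d-1-dss'=\sum_{l=2}^d\binom dl(ss')^l .$$

The Gram matrix of $k$ at up to $N$ distinct positive points is positive definite. So is $[\partial_1^l\partial_2^{l'}k(s,s)]_{l,l'<j}$ for $s>0$ and $j\le N$. Both facts hold because the corresponding interpolation problems are solvable in the span of $s^2,\dots,s^d$.

For $A\subset(0,1)$ with $|A|\le N$, let $R_A$ be the function of the form $\varphi-\sum_{a\in A}c_ak(\cdot,a)$ that vanishes on $A$.

**Lemma 5.** *There are an open interval $I\subset(0,1)$ and $c>0$ such that $R_A(s)/\prod_{a\in A}(s-a)\ge c$ on $I$, for all $A\subset I$ with $|A|\le N$.*

*Proof.* The case $A=\emptyset$ is clear. Let $|A|=j\ge1$, and let $s$ and all the points of $A$ tend to $s_*$. Passing to divided differences in both arguments of $k$ shows that the quotient tends to $R^{(j)}(s_*)/j!$. Here

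$$R=\varphi-\sum_{l<j}c_l\,\partial_2^lk(\cdot,s_*)$$

is determined by vanishing to order $j$ at $s_*$. By positive definiteness, $c_l=O(\max_{l'<j}|\varphi^{(l')}(s_*)|)$ uniformly in $s_*\in[\frac12,1)$.

As $s_*\to1$, $\varphi$ stays bounded, $\varphi'$ grows logarithmically, and $\varphi^{(j)}\sim\frac12(j-2)!\,(1-s_*)^{1-j}$ for $j\ge2$. So $\varphi^{(j)}(s_*)$ dominates the lower derivatives, and $R^{(j)}(s_*)>0$ for all $j\le N$ once $s_*$ is close to $1$. Take $I$ to be a small interval about such a point. ∎

Given at most $N$ *sites* $s_i\in I$ and *thresholds* $\ell_i$, let $\nu(t)$ be the maximizer over $\nu\ge0$ of the strictly concave function

$$\sum_i\nu_i\big(\ell_i+t\varphi(s_i)\big)-\tfrac12\sum_{i,j}\nu_i\nu_jk(s_i,s_j).$$

It is the unique solution of

$$\nu_i\ge0,\quad g_i\le0,\quad\nu_ig_i=0,\qquad\text{where }\ g_i=\ell_i+t\varphi(s_i)-\sum_jk(s_i,s_j)\nu_j.\tag{2}$$

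A site is *active* if $\nu_i>0$. The path is piecewise linear, and $\dot g_i=R_A(s_i)$ while the active set is $A$.

Call the path *simple* if at most one site has $\nu_i=g_i=0$ at each $t\in[0,1]$, and none does at $t=0$ or $t=1$. Consider such a time, with active set $A$. On the branch $\nu_i=0$ we have $\dot g_i=R_A(s_i)\ne0$. On the branch $g_i=0$, the derivative $\dot\nu_i$ is $R_A(s_i)$ divided by a positive Schur complement. So the site enters or leaves transversally.

By the Implicit Function Theorem, a simple path is therefore stable. If the affine map $(t,\nu)\mapsto g$ is replaced by a $C^1$-close map, then (2) has a nearby continuous solution with the same sequence of active sets.

**Lemma 6.** *There are $N$ sites and thresholds for which the path is simple, $\nu(0)=0$, and the numbers of active sites begin with $T_0-1,\dots,T_m-1$.*

*Proof.* We construct $s_1<\dots<s_n$ by induction on $n\le N$. The path is to follow the walk up to its $n$-th upward step, at which $s_n$ enters. After that, sites are only to leave, until one remains, with $s_n$ active throughout. For $n=1$, take any $s_1\in I$ and $\ell_1=-\varphi(s_1)/2$.

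Suppose that the next upward step starts from $j\ge1$ active sites. The present path has a segment with $j$ active sites after the entry of $s_n$. Choose $t_*$ in its interior. Put $s_{n+1}=s_n+h$ for a small $h>0$, and choose $\ell_{n+1}$ so that $g_{n+1}(t_*)=0$ along the old path. Then $\ell_{n+1}=\ell_n+O(h)$.

*Before $t_*$.* The new site lies to the right of all the others, and so $\dot g_{n+1}>0$ along the old path by Lemma 5. Thus the old path solves the enlarged problem on $[0,t_*]$.

*Replacing $s_n$.* Let $\nu'$ solve the problem in which $s_{n+1}$ replaces $s_n$, and let $g'$ be the corresponding values in (2), including the value $g'_n$ at the omitted site. For small $h$, this path is simple, is $O(h)$-close to the old one, and has the corresponding sequence of active sets. On $[t_*,1]$, the site $s_{n+1}$ is active and all other active sites lie to the left of $s_n$. Lemma 5 gives $\dot g'_n\le-c'h$ there, with $c'>0$ independent of $h$.

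At $t_*$ we have $g_n=g_{n+1}=g'_{n+1}=0$. Therefore $g'_n(t_*)$ is the difference between the values at $s_n$ and $s_{n+1}$ of the function $\int k(\cdot,s)\,d(\nu-\nu')(s)$. This function is $O(h)$ in $C^1$, and so $g'_n(t_*)=O(h^2)$. Moreover $g'_n(t_*)>0$, since otherwise $\nu'(t_*)$ would be a second solution of the enlarged problem.

Hence $g'_n$ vanishes at a single time $t_{**}=t_*+O(h)$ after $t_*$, within the same segment. The path $\nu'$ solves the enlarged problem on $[t_{**},1]$.

*Between the two times.* The linear interpolation of $\nu(t_*)$ and $\nu'(t_{**})$ satisfies (2), with both $s_n$ and $s_{n+1}$ active. Every other site is strictly active at both ends or strictly inactive at both ends.

The new path is thus simple. Its count passes through $j,j+1,j$ and then descends to $1$, which completes the induction. ∎

### 3.2 From the model to the IB

*Proof of Theorem 3.* Let $\mathcal X=\{0,\dots,d\}$ and $W_x=(x/d,1-x/d)$. Identify $s\in[-1,1]$ with the decoder $(\frac{1+s}2,\frac{1-s}2)$, and put

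$$e_x(s)=(1+s)^x(1-s)^{d-x},\qquad b_x=\binom dx2^{-d}.$$

Then $K(x,s)$ equals $e_x(s)^{\beta/d}$ up to a factor independent of $s$, which cancels in $G_\mu$. The binomial theorem gives

$$\sum_xb_xe_x(s)=1,\qquad\sum_xb_xe_x(s)e_x(s')=(1+ss')^d,\qquad\sum_xb_xe_x(s)\log e_x(s)=d\,\varphi(s).\tag{3}$$

So for the source $b_x$ at $\beta=d$, the trivial root has $G\equiv1$. We perturb this degenerate problem.

Take the sites and thresholds of Lemma 6. For a large $\Lambda$, let

$$\ell(s)=s^2P(s)-\Lambda s^2\prod_i(s-s_i)^2,$$

where $\deg P<N$ and $\ell(s_i)=\ell_i$. Since $\deg\ell=d$, we may write $\ell=\sum_x\lambda_xe_x$, with $\sum_x\lambda_x=\ell(0)=0$. For a small $\epsilon>0$, set

$$p_x=b_x+\epsilon\lambda_x,\qquad\beta=d+\epsilon t,\qquad\mu=\Big(1-\epsilon\sum_i\nu_i\Big)\delta_{\epsilon\xi}+\epsilon\sum_i\nu_i\delta_{y_i}.$$

Here $(t,\nu)$ ranges over a compact neighborhood of the path of Lemma 6, and the positions $\xi,y_i$ are to be determined.

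The function $g=(G_\mu-1)/\epsilon$ is smooth in all its variables, including at $\epsilon=0$, for $|s|<1$. By (3), it converges uniformly on $[-1,1]$ to

$$g^0(s)=\ell(s)+t\varphi(s)-\sum_i\nu_ik(s,y_i)-ds\Big(\xi+\sum_i\nu_iy_i\Big).$$

We impose the equations $\partial_sg(\epsilon\xi)=0$ and $\partial_sg(y_i)=0$.

At $\epsilon=0$, the first equation reads $\xi=-\sum_i\nu_iy_i$, which removes the last term of $g^0$. Fix disjoint neighborhoods of $0,s_1,\dots,s_N$ on which $s^2\prod_i(s-s_i)^2$ has a positive second derivative. For large $\Lambda$, the function $g^0$ is strictly concave on each of them and is at most $-1$ elsewhere. The remaining equations have a non-singular solution $y_i=s_i+O(1/\Lambda)$. The values $g^0(y_i)$ differ from the $g_i$ of (2) by $O(1/\Lambda)$ in $C^1$, as functions of $(t,\nu)$.

Fix such a $\Lambda$. By the Implicit Function Theorem and compactness, the solution $(\xi,y)$, the concavity, the negativity elsewhere and the $C^1$-closeness all persist for small $\epsilon>0$. Fix such an $\epsilon$.

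They also persist under a sufficiently small change of the joint distribution, including one that makes its two zero entries positive. Indeed, such a change is small in every $C^j$-norm on compact subsets of $(-1,1)$. Near $s=\pm1$ it can raise $K(x,s)$ only by a uniformly small amount. We thus obtain an open set of strictly positive problems.

For each of these, stability of simple paths gives a continuous $\nu(t)$ with

$$\nu_i\ge0,\qquad g(y_i)\le0,\qquad\nu_i\,g(y_i)=0,$$

and with the active sets of Lemma 6. The identity $\int g\,d\mu=0$ forces $g(\epsilon\xi)=0$. So the maximum of $g$ on each neighborhood is at most zero, and $g<0$ elsewhere. By Lemmas 1 and 2, $\mu$ is the unique optimal root.

Its cardinality is one more than the number of active sites. It is trivial at $t=0$, and hence the optimal root is trivial for all $\beta\le d$. ∎

## 4 Universality of the IB's ODE

We now keep the effective cardinality fixed, and ask how a cluster can move. For $0<\kappa\le1$, call a function $f$ *$\kappa$-regular at $z_*$* if $|z_*|\le1/\kappa$ and

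$$f(z)\ge f(z_*)+\kappa\min\{|z-z_*|^2,1\}\quad\text{for all }z .$$

**Theorem 7.** *Fix $d\ge2$. Let $U(z,\tau)\ge0$ be a polynomial of degree at most $d$ on $\mathbb R^k\times\mathbb R$. Suppose that $U(\cdot,\tau)$ is $\kappa$-regular at $z(\tau)$ for each $\tau\in[-1,2]$, with $z(0)=0$. Let $\varepsilon>0$, and let $v$ be rational with $0<v\le0.999\,U(z(1),1)$.*

*Let $L$ bound $k$ and the bit lengths of $\kappa,\varepsilon,v$. The coefficients of $U$ may be real, provided that they are at most $2^L$ in modulus and $j$ digits of each are computable in time $\mathrm{poly}(L,j)$.*

*In time $\mathrm{poly}(L)$, one can construct a rational joint distribution, which has zero entries, and a rational $\beta_1$ with the following properties.*

1. *For every $\beta\ge\beta_1$ the optimal root is unique, has $|\mathcal X|$ clusters, and is real-analytic in $\beta$. The Jacobian of $Id-BA_\beta$, taken in the decoder coordinates that do not vanish at the root, is non-singular.*
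2. *One of its clusters $r_0(\beta)$ satisfies*
$$\big|\mathcal M(r_0(\beta))-\big(\tau(\beta),z(\tau(\beta))\big)\big|\le\varepsilon\qquad(\beta\ge\beta_1).$$
*Here $\mathcal M$ is an affine map of norm at most $2^{\mathrm{poly}(L)}$, and $\tau(\beta)\in[0,1]$ is continuous, with $\tau(\beta_1)=1$ and $\tau(\beta)\le\varepsilon$ for $\beta\ge2\beta_1$.*
3. *At $\beta_1$, the ratio $I(Y;\hat X)/I(X;Y)$ is within $\varepsilon$ of $1-v/U(z(1),1)$.*

For example, $U=1+|z-\gamma(\tau)|^2$ shows that an optimal cluster can draw any polynomial curve $\gamma$ starting at the origin.

Below, $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}(L)}$. Small parameters have the form $2^{-\mathrm{poly}(L)}$ and are fixed one after another. The factor hidden in $O^*(\eta^c)$ depends only on parameters fixed before $\eta$.

### 4.1 An exactly solvable family of IB problems

Let $\mathcal A=\{\alpha\in\mathbb N^n:\sum_y\alpha(y)=d\}$. For $\theta$ in the hyperplane $\Theta=\{\theta\in\mathbb R^n:\sum_y\theta_y=0\}$, put

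$$\pi_y=\frac{e^{\theta_y}}{\sum_{y'}e^{\theta_{y'}}},\qquad B_\alpha=\binom d\alpha n^{-d},\qquad w_\alpha=B_\alpha e^{\langle\alpha,\theta\rangle},\qquad S=\sum_\alpha w_\alpha=\Big(\frac1n\sum_ye^{\theta_y}\Big)^d\ge1 .$$

The ratios $w_\alpha/S=\binom d\alpha\pi^\alpha$ form a basis for the polynomials of degree at most $d$ on the simplex.

Given numbers $|\omega_\alpha|\le\omega\le\frac14$, define $m_\alpha$ by

$$2^{-m_\alpha}e^{-dD(\alpha/d\,\|\,\mathrm{unif})}=(1-\omega_\alpha)B_\alpha/32 .\tag{4}$$

Since $n^{-d}\le B_\alpha\le e^{-dD(\alpha/d\|\mathrm{unif})}$, we have $4\le m_\alpha\le6+d\log_2n$.

Let $J$ consist of sixteen copies of $\mathcal A$. Write $\alpha_j$ and $m_j$ for the data of $j\in J$, and put $M=d+\sum_jm_j$. The alphabets are

$$\mathcal X=\{0\}\cup(J\times\{\pm\}),\qquad\mathcal Y=\{1,\dots,n\}\cup(J\times\{\pm\}).$$

The rows are defined as follows.

- For $y\le n$, set $MW_0(y)=d/n$ and $MW_{(j,\pm)}(y)=\alpha_j(y)$.
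- For $y=(j,\sigma)$, set $MW_x(y)=m_j$ if $x=(j,\sigma)$, $MW_x(y)=0$ if $x=(j,-\sigma)$, and $MW_x(y)=m_j/2$ otherwise.

All rows give the same mass to each *block* of labels: $d/M$ to $\{1,\dots,n\}$, and $m_j/M$ to $\{(j,\pm)\}$. The positive decoders with these block masses are

$$r(\theta,\xi)(y)=\frac dM\,\pi_y,\qquad r(\theta,\xi)(j,\pm)=\frac{m_j}M\cdot\frac{e^{\pm\xi_j}}{2\cosh\xi_j}.$$

Put $b=\beta/M$, and assume $b\ge1$. At $r=r(\theta,\xi)$, substitution and (4) give

$$K(0,r)=S^{-b}\prod_j(\cosh\xi_j)^{-bm_j},\qquad\frac{K((j,\pm),r)}{K(0,r)}=\Big(\frac{(1-\omega_{\alpha_j})w_{\alpha_j}}{32}\Big)^be^{\pm bm_j\xi_j}.\tag{5}$$

Define $F_b(\theta,\xi)=\big(1-\sum_{x\ne0}K(x,r)\big)/K(0,r)$. At $\xi=0$, this is

$$F_b(\theta)=S^b-32^{1-b}\sum_\alpha(1-\omega_\alpha)^bw_\alpha^b .\tag{6}$$

Let $P_b=F_b/S^b=1-\sum_{x\ne0}K(x,r(\theta,0))$. It is non-decreasing in $b$.

**Proposition 8.** *Suppose that $\inf_\Theta P_b>0$, and that $F_b$ has a unique minimizer $\theta_*$ on $\Theta$, with a positive definite Hessian. Put*

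$$r_0=r(\theta_*,0),\qquad q_0=p_0/P_b(\theta_*),\qquad q_x=p_x-q_0K(x,r_0)\quad(x\ne0).$$

*If all $q_x$ are positive, then $\mu=q_0\delta_{r_0}+\sum_{x\ne0}q_x\delta_{W_x}$ is the unique optimal root. The Jacobian in Theorem 7(1) is non-singular there.*

*Proof.* We first show that $\xi=0$ is optimal for every $\theta$. By (4), $(1-\omega_\alpha)w_\alpha/(32S)=2^{-m_\alpha}e^{-dD(\alpha/d\|\pi)}\le2^{-m_\alpha}$. So, with $c_j=bm_j\ge4$,

$$F_b(\theta,\xi)-F_b(\theta)\ge S^b\sum_j\Big[\cosh^{c_j}\xi_j-1-2^{1-c_j}(\cosh c_j\xi_j-1)\Big].$$

Each bracket is even and vanishes at $0$. Its second derivative there is $c(1-c2^{1-c})>0$, where $c=c_j$. For $\xi_j>0$, its derivative has the sign of $(1+a)^{c-1}(1-a)-(1-a^c)$, where $a=e^{-2\xi_j}$. This is positive, because

$$(1+a)^{c-1}>1+(c-1)a\ge\frac{1-a^c}{1-a}.$$

Since $F_b(\theta,\xi)$ is even in each $\xi_j$, it follows that $(\theta_*,0)$ is its unique minimizer, with a positive definite Hessian. Write $F_*$ for the minimum.

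The masses of $\mu$ sum to $1$. A row $W_{(j,\sigma)}$ omits a label that every other row uses, and so $K(x,W_{(j,\sigma)})=0$ for $x\ne(j,\sigma)$. Thus $Z_\mu(x)=p_x$ for $x\ne0$, and $Z_\mu(0)=p_0/F_*$. At $r=r(\theta,\xi)$ this gives

$$G_\mu(r)=1-K(0,r)\big(F_b(\theta,\xi)-F_*\big)\le1,$$

with equality only at $r_0$.

Three kinds of decoders remain.

- If the block masses of $r$ differ from those of the rows, then restoring them multiplies every $K(x,r)$ by a common factor greater than $1$. If a block has mass zero, then $G_\mu(r)=0$. So we may assume that the block masses are correct.
- If $r(j,-\sigma)=0$, then only $x=(j,\sigma)$ contributes to $G_\mu(r)$. Hence $G_\mu(r)\le1$, with equality only at $W_x$.
- If $\xi$ is finite and $\pi$ has a zero entry, then $K(0,r)=0$. By continuity, $G_\mu(r)\le1-(\inf P_b)\prod_j(\cosh\xi_j)^{-c_j}<1$.

So $G_\mu\le1$, with equality exactly at the clusters of $\mu$. The value $Z_\mu(0)$ determines $q_0$, and the other values of $Z_\mu$ then determine the remaining masses. Lemma 1 gives optimality and uniqueness. The Jacobian is treated in Appendix A. ∎

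### 4.2 From a polynomial family to a quadratic penalty

In the family above, $\beta$ will act as the weight of a quadratic penalty. We therefore convert the parameter $\tau$ into such a weight, using the following perturbation lemma.

**Lemma 9.** *Let $f$ be $\kappa$-regular at $z_*$, with $1/\kappa=O^*(1)$ and with third derivatives $O^*(1)$ on the unit ball $\mathcal B$ about $z_*$. Suppose that:*

- *$g=f+E+Q$ on $\mathcal B$, where $\|E\|_{C^2}\le\eta$;*
- *$Q\ge0$ is smooth and convex, with $Q(z_*)+|\nabla Q(z_*)|\le\eta$;*
- *$g\ge f(z_*)+\kappa/2$ on the rest of its domain.*

*If $\eta$ is small, then $g$ is $\kappa'$-regular at a point within $O^*(\eta)$ of $z_*$, where $1/\kappa'=O^*(1)$. Also, $\min g=f(z_*)+O^*(\eta)$.*

*Proof.* We have $\nabla^2f(z_*)\succeq2\kappa I$. So $\nabla^2g\succeq\kappa I$ on a ball of radius $c$ about $z_*$, with $1/c=O^*(1)$. Since $|\nabla g(z_*)|\le2\eta$, there is a critical point within $2\eta/\kappa$ of $z_*$. Outside that ball, $g\ge f(z_*)+\kappa c^2/2$, whereas $g(z_*)\le f(z_*)+2\eta$. ∎

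For a small $\lambda$, introduce the variable $u=(\tau,\lambda z)$, and put

$$V(u)=(\tau-1)^2+\lambda U(z,\tau),\qquad f_a(u)=aV(u)+(1-a)|u|^2\quad(0\le a\le1).$$

**Lemma 10.** *Each $f_a$ is $\kappa'$-regular at a point $u(a)$, where $1/\kappa'=O^*(1)$ may depend on $\lambda$ but not on $a$. In the coordinates $(\tau,z)$, this point is within $O^*(\sqrt\lambda)$ of $(a,z(a))$. Moreover, $V(u(1))=\lambda\big(U(z(1),1)+O^*(\sqrt\lambda)\big)$.*

*Proof.* By the Implicit Function Theorem, $z(\tau)$ is $O^*(1)$-Lipschitz. In particular $|z(a)|=O^*(a)$. For $a>0$, substitute $\tau=a+\sqrt{a\lambda}\,\sigma$. Then

$$\frac{f_a-a(1-a)}{a\lambda}=\sigma^2+U\big(z,a+\sqrt{a\lambda}\,\sigma\big)+\frac{(1-a)\lambda}a|z|^2 .$$

Apply Lemma 9 at $(0,z(a))$, with $f=\sigma^2+U(z,a)$ and with the last term as $Q$. The bounds on $E$ and $Q$ hold with $\eta=O^*(\sqrt\lambda)$.

For the bound outside $\mathcal B$, there are two cases. If $\sigma^2\ge U(z(a),a)+1$, it follows from $U\ge0$. Otherwise $|\tau-a|=O^*(\sqrt\lambda)$, and it follows from the regularity of $U(\cdot,\tau)$ and the Lipschitz bound.

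This proves the claims on location and value, and gives regularity with a constant of at least $a\lambda/O^*(1)$. For $a$ below a small threshold, apply Lemma 9 instead to $f=|u|^2$, using $V\ge0$ outside the unit ball. ∎

### 4.3 Proof of Theorem 7

Fix $\lambda$, then a small $\rho$, and then a small $\delta$. An error is *negligible* if these choices can make it smaller than any prescribed $2^{-\mathrm{poly}(L)}$.

**The instance.** Let $n=k+2$, identify the space of $u$ isometrically with $\Theta$, and set $n\pi=\mathbf 1+\rho u$. Expand

$$V(u)=\sum_\alpha v_\alpha w_\alpha/S .$$

Choose rational $m_\alpha$ for which (4) holds with $\omega_\alpha=\delta v_\alpha+O(\delta^2)$, and put $\omega=2\delta(1+\lambda v+\max|v_\alpha|)$. Finally, set

$$p_0=\delta\lambda v,\qquad p_{(j,\pm)}=(1-p_0)B_{\alpha_j}/32,\qquad\beta_1=M .$$

For fixed $d$, all of this takes polynomial time. Since $P_1=\delta V+O(\delta^2)$ and $\min V\ge\lambda v/2$, we have $\inf P_b>0$ for all $b\ge1$.

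Let $h_b$ denote (6) with all $\omega_\alpha=0$. It is invariant under permutations of the coordinates, and $h_1\equiv0$. We shall use the inequalities

$$32^{1-b}(1+\omega)^b\le(1+\omega)16^{1-b}\le(1+\omega)/b^2,$$

$$\nabla^2(S^b)\succeq bS^{b-1}\nabla^2S,\qquad\nabla^2(w_\alpha^b)\preceq b^2S^{b-1}\nabla^2w_\alpha .$$

Together they give

$$\nabla^2F_b\succeq(b-1-\omega)S^{b-1}\nabla^2S,\qquad\nabla^2h_b\succeq(b-1)S^{b-1}\nabla^2S .\tag{7}$$

Also, $\nabla^2S\succeq\frac d{3n}I$ for $|\theta|\le1$. Put $b_*=1+\sqrt\omega$.

**The range $b\ge b_*$.** By (7), $F_b$ is strictly convex. By symmetry $\nabla h_b(0)=0$, and so

$$|\nabla F_b(0)|\le d\,\omega\,b^2\,16^{1-b}\le d\omega .$$

Hence $F_b$ has a unique non-degenerate minimizer, with $|\theta_*|\le6n\sqrt\omega$. The corresponding $u$ is $O^*(\sqrt\delta)$. Further, $P_b\ge1-(1+\omega)/b^2\ge\sqrt\omega/2$ and $p_0\le\omega$. So $q_0\le2\sqrt\omega$.

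**The range $1\le b\le b_*$.** The map $b\mapsto x^b$ is Lipschitz, uniformly in $x\in[0,1]$. Therefore, uniformly on $\Theta$,

$$F_b-h_b=\delta S^b\big(V(u)+O^*(\sqrt\delta)\big).\tag{8}$$

The same estimate holds in $C^2$ on the ball $|u|\le R:=2+\max_a|u(a)|$.

The function $h_b/(b-1)$ is smooth at $b=1$. By permutation invariance, its quadratic part at $\theta=0$ is $c_b|\theta|^2$, and $c_b\ge d/(6n)$ by (7). On $|u|\le R$ we have $\theta=\rho u+O^*(\rho^2)$ and $S^b=1+O^*(\rho)$, in $C^2$. Put

$$t=(b-1)c_b\rho^2/\delta,\qquad a=1/(1+t).$$

Then $h_b-h_b(0)=\delta t\big(|u|^2+O^*(\rho)\big)$ on this ball. It follows that

$$g:=\frac{F_b-h_b(0)}{\delta(1+t)}=f_a(u)+O^*(\rho)+O^*(\sqrt\delta)\qquad\text{in }C^2\text{ on }|u|\le R .\tag{9}$$

Now let $|u|>R$. Convexity of $h_b$ along rays in $\theta$ gives

$$h_b-h_b(0)\ge\delta t(R^2-1)\ge\delta t\big(|u(1)|^2+1\big).$$

By (8), $S\ge1$ and Lemma 10, we also have $F_b-h_b\ge\delta\big(V(u(1))+\kappa'/2\big)$. Hence

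$$g\ge f_a(u(1))+\kappa'/2\ge f_a(u(a))+\kappa'/2 .$$

Lemma 9 now shows that $F_b$ has a unique non-degenerate minimizer, at a negligible distance from $u(a)$ in the coordinate $u$.

At $b=1$ we have $t=0$ and $h_1=0$. By (9) and Lemma 10, $q_0$ then equals $v/U(z(1),1)$ up to a negligible error. For $1\le b\le b_*$, we have $F_b\ge F_1$ pointwise, and $S^b(\theta_*)-1$ is negligible. So $q_0\le0.9995$ throughout this range.

**Conclusion.** In both ranges $\theta_*$ is negligible. By (5), $K(x,r_0)/p_x$ is at most $1$ plus a negligible error, for $x\ne0$. Thus all $q_x$ are positive, and Proposition 8 applies for every $b\ge1$. The root is continuous in $\beta$, and is analytic by the Implicit Function Theorem. This proves (1).

For (2), let $\mathcal M$ recover $u$ from $r(\theta,\xi)$, and then $(\tau,z)$ from $u$. Set $\tau(\beta)=a$ for $b\le b_*$, and keep it constant afterwards. That constant is negligible, since $t\ge c_{b_*}\rho^2/\sqrt\delta$ at $b_*$. The claim follows from Lemma 10.

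For (3), every cluster other than $r_0$ determines $X$. So $I(X;Y|\hat X)=q_0I_\nu(X;Y)$, where $\nu$ is the law of $X$ in the cluster $r_0$. At $b=1$, the values $\nu(x)=K(x,r_0)$ and $\nu(0)=P_1(\theta_*)$ differ negligibly from $p_x$ and $p_0$. Hence $I_\nu(X;Y)-I(X;Y)$ is negligible.

The blocks $\{(j,\pm)\}$ alone contribute at least $4(1-p_0)\log2/M$ to $I(X;Y)$. Therefore

$$\frac{I(Y;\hat X)}{I(X;Y)}=1-\frac{I(X;Y|\hat X)}{I(X;Y)}$$

differs negligibly from $1-q_0$. ∎

## 5 Root-tracking in the absence of bifurcations

The problems of Theorem 7 are, in qualitative terms, the best case for root-tracking. There is one optimal root, no cluster appears or disappears, and the ODE determines the path. An initial condition is also easy to obtain: at $\beta=2\beta_1$, it is given by minimizing the convex function $F_2$. Nevertheless, the path cannot in general be followed efficiently.

**Theorem 11.** *Given a rational joint distribution and a rational $\beta_1$, it is NP-hard to distinguish whether the optimal root at $\beta_1$ has*

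$$I(Y;\hat X)\le0.01\,I(X;Y)\qquad\text{or}\qquad I(Y;\hat X)\ge0.99\,I(X;Y).$$

*This holds even under the promise of Theorem 7(1), so that the optimal root has no bifurcation on $[\beta_1,\infty)$. Zero entries are allowed in the input.*

*Proof.* Appendix B associates with a 3-CNF formula a polynomial $U$ of degree $6$ that satisfies the hypotheses of Theorem 7, with $L$ polynomial in the formula's length. The value $U(z(1),1)$ lies in $[0.999,1.001]$ if the formula is satisfiable, and exceeds $10^5$ otherwise. Apply Theorem 7 with $v=0.995$ and $\varepsilon=0.001$. ∎

The next result needs no complexity assumption. It shows that raising the order of a Taylor method, as in [2], does not remove the difficulty.

**Corollary 12.** *For each $k\ge1$ there is an IB problem of bit size $\mathrm{poly}(k)$ that satisfies Theorem 7(1) and has the following property. If a piecewise polynomial function of $\beta$ approximates the optimal cluster $r_0(\beta)$ on $[\beta_1,2\beta_1]$ to within $2^{-\mathrm{poly}(k)}$, for a suitable fixed polynomial, then the degrees $d_i$ of its pieces satisfy $\sum_i(d_i+1)\ge2^{k-1}$.*

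*Proof.* For complex variables $\zeta_0,\dots,\zeta_k$, let

$$U=1+|\zeta_0(1-i\tau)-(1+i\tau)|^2+\sum_{j=1}^k|\zeta_j-\zeta_{j-1}^2|^2 .$$

The minimizer is $\zeta_j=\exp(i\,2^{j+1}\arctan\tau)$. When the residuals are small, the distance from it is at most $2^{O(k)}$ times their norm. So $U$ is $2^{-O(k)}$-regular.

Translate the minimizer at $\tau=0$ to the origin, and apply Theorem 7 with $v=\frac12$ and $\varepsilon=2^{-k-10}$. As $\tau$ runs from $0$ to $1$, $\operatorname{Re}\zeta_k$ passes between $1$ and $-1$ exactly $2^{k-1}$ times. An affine function of the approximation must therefore change sign at least that often. It can do so at most $\sum_i(d_i+1)$ times. ∎

## 6 Concluding remarks

Both constructions start from the multinomial theorem. At an integer value of the exponent, it makes the dual function $G$ constant on a whole simplex of decoders. A small perturbation then decides which points of the simplex become clusters, and how they move. With two labels this is enough to prescribe the effective cardinality. With more labels it is enough to simulate polynomial optimization.

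Two lessons follow for root-tracking. A correct method must be able to create clusters as $\beta$ decreases, for instance by monitoring the condition $G_\mu\le1$ of Lemma 1. And, unless P = NP, the absence of bifurcations does not by itself make the optimal root computable in polynomial time.

The results have limits. The additional clusters in Theorem 3 are light, and we give no lower bound on the error that IBRT1 incurs by missing them. The Jacobians in Theorem 7 are non-singular but not well conditioned, and the traced curve is exponentially small inside the simplex. Theorem 11 concerns the root at a specified $\beta$; it does not assert that the IB curve of those instances is hard to approximate. It remains open whether Theorem 7 holds for strictly positive distributions.

## Appendix A. The Jacobian in Proposition 8

Consider the decoder coordinates with positive masses and with the same zero pattern as $\mu$. There, a symbol $x\ne0$ can be encoded only to its own cluster or to the cluster $0$. So $BA_\beta$ is analytic, and it returns the decoders $W_x$ for $x\ne0$, together with a decoder of the form $r(\theta,\xi)$. It therefore suffices to treat its restriction to the coordinates $\mathbf v=(\log q,\theta,\xi)$.

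The iteration minimizes

$$\Phi=\sum_{x,\hat x}p_x\,p(\hat x|x)\Big[\log\frac{p(\hat x|x)}{q_{\hat x}}+\beta D(W_x\|r_{\hat x})\Big]+\sum_{\hat x}q_{\hat x},$$

first over the encoder and then over $\mathbf v$, with $q$ unnormalized. The Hessian $C$ of $\Phi$ in $\mathbf v$ is positive definite. Let $\mathcal F(\mathbf v)$ be the minimum of $\Phi$ over encoders. Differentiating the optimality condition of the second step at a fixed point gives

$$C\,(I-D\,BA_\beta)=\nabla^2\mathcal F .$$

Now replace the masses by the coordinates $Z_0=q_0K(0,r)$ and $Z_x=q_x+q_0K(x,r)$, for $x\ne0$. Then

$$\mathcal F=\sum_{x\ne0}(Z_x-p_x\log Z_x)+Z_0F_b(\theta,\xi)-p_0\log Z_0 .$$

The root is a critical point of $\mathcal F$. The Hessian there is block diagonal, with blocks $p_x/Z_x^2$, $p_0/Z_0^2$ and $Z_0\nabla^2F_b(\theta_*,0)$. All are positive definite, and so $I-D\,BA_\beta$ is non-singular. ∎

## Appendix B. A regular polynomial family that decides satisfiability

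We construct a function of one variable that decreases until it meets its first satisfying assignment, and then minimize it over an expanding half-line. In this appendix, $O^*$ refers to the length of the formula.

**Encoding.** For a formula in $k$ variables, let $n_1,\dots,n_k$ be the first odd primes and $\Pi$ their product. Put

$$\zeta(s)=\frac{1+8i\Pi(s-\frac12)}{1-8i\Pi(s-\frac12)},\qquad X_j=\frac1{n_j}\sum_{l<n_j}\zeta^{l\Pi/n_j}.$$

When $\zeta^\Pi=1$, each $X_j$ is $0$ or $1$. By the Chinese Remainder Theorem, every assignment occurs.

For a clause $c$, let $C_c$ be the product of $1-X_j$ over its positive literals and of $X_j$ over its negative ones. Set

$$A(s)=|\zeta^\Pi-1|^2+\sum_c|C_c|^2 .$$

This function has a real zero exactly when the formula is satisfiable, and it has the following properties.

- For $|s-\frac12|\ge\frac14$, the argument of $\zeta$ is within $1/\Pi$ of $\pm\pi$. As $\Pi$ is odd, $A$ is bounded below by an absolute constant there.
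- The derivatives of $A$ of any fixed order are $O^*(1/(1+s^2))$.
- We have $A\ge1$ at each $\Pi$-th root of unity that violates the formula. Hence $A(s)\ge\min\{1,\operatorname{dist}(s,A^{-1}(0))^2\}/O^*(1)$.

Let $s_1$ be the least zero of $A$, or $s_1=\infty$ if there is none. For a small $\gamma$, define, for $s\le2$,

$$f(s)=(3-s)\frac{A}{A+\gamma},\qquad\text{so that}\qquad f'=-\frac A{A+\gamma}+\frac{(3-s)\gamma A'}{(A+\gamma)^2}.$$

There is $c_0=1/O^*(1)$, independent of $\gamma$, such that $A'\le0$ on $[s_1-c_0,s_1]$. On this interval $f'\le-A/(A+\gamma)$, and to its left $f'\le-\frac12$. Also, $f''(s_1)=(3-s_1)A''(s_1)/\gamma\ge1/O^*(1)$.

Consequently there is $c=1/O^*(1)$ with the following property. At every $s\le\min\{s_1,2\}$ we have $f'(s)\le0$, and either $f'(s)\le-c$ or $f''(s)\ge0$.

**A regular family in one variable.** For a small $\eta$ and $\tau\in[-1,2]$, let

$$g(y)=f(\tau-y^2)-\eta y,\qquad y_1=\sqrt{\max\{\tau-s_1,0\}} .$$

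For $y\ge y_1$ we have $g'=2y|f'|-\eta$ and $g''=2|f'|+4y^2f''$. In particular $g'(y_1)=-\eta$, and $g'\ge y-\eta$ for $y\ge3$.

Suppose that $y\in[y_1,3]$ and $|g'(y)|\le\eta/2$. Then $\eta/4\le y|f'|\le3\eta/4$. If $f''\ge0$, this gives $g''\ge\eta/6$. Otherwise $y\le\eta/c$, and $g''\ge2c-O^*(\eta^2)\ge\eta/6$. So on $[y_1,\infty)$, the derivative $g'$ crosses the band $[-\eta/2,\eta/2]$ exactly once, with slope at least $\eta/6$.

For $0\le y<y_1$, we have $g(y)\ge g(y_1)+\eta(y_1-y)$, since $f\ge0=f(s_1)$. For $y<0$, we have $g(y)=g(-y)+2\eta|y|$. It follows that $g$ is $1/O^*(1)$-regular at a point of $(y_1,3)$, and that $-3\eta\le\min g\le4$.

At $\tau=1$, we have $\min g\le g(y_1)\le0$ if the formula is satisfiable. If it is not, then $f\ge1$ on $s\le1$, and so $\min g\ge1-3\eta$.

**Reduction to bounded degree.** Introduce variables for $\zeta$, for its required powers (computed by repeated squaring and multiplication), for $X_j$, $C_c$ and $A$, and for $w=g(y)$. Complex variables are split into real and imaginary parts. Each variable is determined from $y$, $\tau$ and earlier variables by one equation of degree at most $3$. The equation for $\zeta$ is its definition with the denominator cleared and $s=\tau-y^2$. The equation for $w$ is

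$$(w+\eta y)(A+\gamma)=(3-\tau+y^2)A .$$

Let $z$ collect $y$ and all these variables, and let $\mathcal R(z,\tau)$ be the vector of residuals. For a small $\chi$, put

$$U(z,\tau)=|\mathcal R|^2/\chi^2+(1+1000w)^2 .$$

This is a non-negative polynomial of degree $6$.

Where $U\le10^8$, we have $|\mathcal R|=O(\chi)$. All exact values other than $w$ are polynomially bounded. By induction along the equations, the other variables are then within $O^*(\chi)$ of their exact values, and $w=g(y)+O^*(\chi)(1+y^2)$. Since $g(y)\ge y^2/4$ for $|y|\ge3$, the variable $y$ is bounded by an absolute constant on this set.

We may thus use $(y,\mathcal R')$ as coordinates, with $\mathcal R'=\mathcal R/\chi$. On bounded sets, $z$ is an $O^*(1)$-Lipschitz function of them, and

$$U=|\mathcal R'|^2+(1+1000g(y))^2+O^*(\chi)\quad\text{in }C^2 .$$

The leading part is $1/O^*(1)$-regular, because $1+1000g\ge\frac12$. Its minimum is at most $4001^2$, which is well below $10^8$. By Lemma 9, $U(\cdot,\tau)$ is $1/O^*(1)$-regular for all $\tau\in[-1,2]$, with minimum $(1+1000\min g)^2+O^*(\chi)$. At $\tau=1$, this lies in $[0.999,1.001]$ if the formula is satisfiable, and exceeds $10^5$ otherwise.

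Finally, at $\tau=0$ we have $y_1=0$ for every formula. The minimizer of $g$ is then found by bisection on $[0,3]$. In the coordinates $(y,\mathcal R')$ it lies within $O^*(\chi)$ of the minimizer of $U(\cdot,0)$, where the Hessian and its inverse are bounded independently of $\chi$. Newton's method therefore computes $j$ digits of $z(0)$ in time polynomial in $j$ and the formula's length. Translating $z(0)$ to the origin gives the hypotheses of Theorem 7. ∎
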